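\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\MK}{\mathit{MK}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\br}{\mathrm{br}}

\begin{document}
\title{Latency-Bounded Computing on Arbitrary Networks\\ Is Hierarchical up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks how much the topology of a communication network matters when applications are scheduled optimally. Workflows consist of unit jobs with arbitrary dependencies and a single entry job. They run on $m$ identical machines, and a message takes a time equal to the distance it travels, without congestion.

We prove that every network is equivalent to a hierarchical one made of $O(\log m)$ copies of each machine: on every workflow, their optimal makespans differ by a factor $O(\log m)$. Consequently, on every network one fixed tree of brokers comes within $O(\log^2 m)$ of peer-to-peer communication for all workflows at once. On some networks a loss of $\Omega(\log m)$ is unavoidable.

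We then determine the worst-case slowdown between any two networks, up to a factor polylogarithmic in their sizes and diameters. To this accuracy the slowdown is attained by one nested fork-join workflow that depends only on the first network, and it can be computed in randomised polynomial time. If both networks have homogeneous ball sizes, it is an explicit function of their two distance distributions.
\end{abstract}

\noindent\textit{Keywords:} complex networks, distributed computing, network emulation, tree embeddings

\section{Introduction}

A central task of network science is to relate the structure of a network to the processes that run on it~\cite{Barabasi}. For distributed computing the task has a concrete form. Given two infrastructures, how much slower can an application be on the second than on the first, and which features of the topologies decide this?

Da Fontoura Costa \textit{et al.}~\cite{Costa} studied the question in 2005 by simulating independent jobs on random and scale-free graphs. In 2013 Prieto-Castrillo, Astillero and Bot\'on-Fern\'andez~\cite{Prieto} added job dependencies and obtained analytical expressions for the expected makespan. Two of their findings motivate the present work. Routing through brokers is slower than peer-to-peer (P2P) communication, and in their limit cases the topology enters only through the distance distribution. Their analysis concerns parallel chains of jobs, allocated at random to machines of unlimited capacity. It leaves open what becomes of either finding for general workflows, finite capacity and good schedules.

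The theory of network emulation has addressed related questions for particular families. Leiserson~\cite{Leiserson} showed that fat-trees simulate any network of the same physical volume with polylogarithmic slowdown. Koch \textit{et al.}~\cite{Koch} showed that emulations can be much faster than static embeddings, and derived lower bounds from the growth of balls. Andrews \textit{et al.}~\cite{Andrews} emulated rings and arrays on hosts with uneven latencies, at a cost governed by the average latency. These results do not determine the slowdown for an arbitrary pair of latency networks.

In scheduling theory, distance-dependent delays were considered for structured networks by Boudet \textit{et al.}~\cite{Boudet}. Polylogarithmic approximations are known for a uniform delay~\cite{Davies,Maiti} and for delays that are sums of contributions from the endpoints~\cite{Rajaraman}. The last work lists hierarchies, tree metrics and general metrics as open directions.

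Replacing a metric by a tree is also a classical subject. A single tree must stretch some edge of a ring by $\Omega(m)$~\cite{Rabinovich}, while a random tree has logarithmic expected stretch~\cite{Bartal,FRT}. Expected stretch does not control a makespan, which is a maximum over possibly exponentially many chains of jobs. Closest to our construction are embeddings that give each point several copies: the multi-embeddings of Bartal and Mendel~\cite{BartalMendel}, the clan embeddings of Filtser and Le~\cite{FiltserLe}, and the copy tree embeddings of Haeupler \textit{et al.}~\cite{Haeupler}. There, each path has a short image once copies are chosen to suit that path. A schedule needs more, since a job runs only once and its copy must suit every chain through it.

This paper compares arbitrary networks over all single-entry workflows of unit jobs, in the congestion-free model of Sec.~\ref{sec:model}. In Sec.~\ref{sec:tree} we attach to each network a hierarchy of the same computing power, up to a factor $O(\log m)$. The copy that runs a job is chosen from the job's machine \emph{and} its start time. Section~\ref{sec:results} uses this hierarchy to bound the cost of brokers, to characterise and compute the slowdown between two networks up to polylogarithmic factors, and to express it through distance distributions in the homogeneous case. Section~\ref{sec:concl} discusses the scope of the results.

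\section{A model for comparing computing infrastructures}\label{sec:model}

\subsection{Networks, workflows and makespan}

A \textit{network} $N=(X,d)$ is a set of $m\ge2$ identical machines with an integer-valued metric $d$ of diameter $D$. Typically $d$ is the shortest-path latency in a graph of routers, in units of the processing time of a job. We write $B(x,r)$ for the closed ball. Primed symbols refer to a second network $N'$.

A \textit{workflow} $G$ is a finite directed acyclic graph of unit jobs, with an entry job from which all others can be reached. A \textit{schedule} gives each job $u$ a machine $x_u$ and an integer start time $t_u\ge0$. Jobs on the same machine have different start times, and
\begin{equation}
t_v\ge t_u+1+d(x_u,x_v)\qquad\text{for every arc }u\to v. \label{eq:schedule}
\end{equation}
The \textit{makespan} is $1+\max_u t_u$, and $\MK_N(G)$ is its minimum over all schedules.

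This is the latency-bounded model of~\cite{Prieto} with three changes: a machine runs one job at a time, the arcs from the entry job incur latency, and the schedule is optimised. Integrality costs at most a factor $2$, since real distances can be rounded up if each start time $t$ is replaced by $\lfloor 2t\rfloor$. Adding an entry job to a graph that has none costs at most $D+1$ time units.

\subsection{Slowdown and static embeddings}

The \textit{slowdown} incurred when $N$ is replaced by $N'$ is
\begin{equation}
\sigma(N,N')=\sup_G\frac{\MK_{N'}(G)}{\MK_N(G)}.
\end{equation}
It is at least $1$, and it satisfies $\sigma(N,N'')\le\sigma(N,N')\,\sigma(N',N'')$.

For a positive integer $s$, an \textit{$s$-embedding} of $N$ in $N'$ is a map $F:X\to X'$ such that $d'(Fx,Fy)\le s\,d(x,y)$ for all $x,y$, and every machine has at most $s$ preimages. Let $e(N,N')$ be the least $s$ for which one exists.

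\begin{lemma}\label{lem:static}
$\sigma(N,N')\le e(N,N')$.
\end{lemma}

\begin{proof}
Let $F$ be an $s$-embedding. Give the preimages of each machine distinct numbers $i(x)\in\{0,\dots,s-1\}$, and run $u$ on $Fx_u$ at time $st_u+i(x_u)$. No two jobs collide. Along an arc $u\to v$ the start times differ by at least $s(1+d(x_u,x_v))-(s-1)\ge1+d'(Fx_u,Fx_v)$. The makespan grows by at most a factor $s$.
\end{proof}

\subsection{Hierarchical infrastructures}

Consider a rooted tree with its root at level $h$ and all its leaves at level $0$. Its \textit{hierarchical network} has the leaves as machines. Two distinct leaves are at distance $2^k$ if their lowest common ancestor has level $k$.

A \textit{broker tree} for $N$ is a tree whose leaves are the machines of $N$, each occurring once, and whose internal nodes are brokers hosted on machines of $N$. Every message follows the tree, and each hop costs the distance in $N$ between its ends. The route lengths form a metric $d^{\br}\ge d$, and we put $N^{\br}=(X,d^{\br})$. The network $N$ itself represents the P2P solution.

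\section{A probabilistic hierarchy for an arbitrary network}\label{sec:tree}

Fix $N$ and an integer $h\ge1$ with $2^h\ge D$. Unless stated otherwise, $h$ is the least such integer. Put
\[
\ell=\lceil\log_2m\rceil,\qquad A=192\ell,\qquad \mu=2\ell .
\]

\subsection{Construction}

We use the random partition of Calinescu, Karloff and Rabani~\cite{CKR}, which can be sampled in polynomial time, with the estimate of Mendel and Naor~\cite[Lemma 3.1]{MendelNaor}. For each $\Delta>0$ it divides $X$ into parts of diameter at most $\Delta$, and for all $z\in X$ and $0<r\le\Delta/8$,
\begin{equation}
P[\,B(z,r)\text{ lies in one part}\,]\ge\left(\frac{|B(z,\Delta/8)|}{|B(z,\Delta)|}\right)^{16r/\Delta}. \label{eq:MN}
\end{equation}
When a ball is cut we try again with an independent partition. At a single scale this idea goes back to Linial and Saks~\cite{LinialSaks}, and Davies \textit{et al.}~\cite{Davies} applied it to scheduling. Here every retry receives its own independent partitions at all finer scales.

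For $1\le k\le h$, a \textit{word of level $k$} is a sequence of $h-k$ positive integers. For every nonempty word $w$ of level $k$, draw an independent partition $\mathcal P_w$ with $\Delta=A2^k$. For a word $w$ of level $k+1\ge2$, a set $K\subseteq X$ and a machine $z$, define
\[
j_w(K)=\min\{j\ge1: K\text{ lies in one part of }\mathcal P_{wj}\},\qquad
J_w(z)=j_w\big(B(z,4\cdot2^k)\big).
\]
The index $j_w(K)$ is nondecreasing in $K$. The sets $\Omega_k(z)$ of words \textit{active} at $z$ are defined from the top. The set $\Omega_h(z)$ contains only the empty word, and
\[
\Omega_k(z)=\{wj:\ w\in\Omega_{k+1}(z),\ 1\le j\le J_w(z)\}.
\]
Their sizes $n_k(z)=|\Omega_k(z)|$ satisfy
\begin{equation}
n_k(z)-n_{k+1}(z)=\sum_{w\in\Omega_{k+1}(z)}\big(J_w(z)-1\big). \label{eq:branch}
\end{equation}

\begin{lemma}\label{lem:copies}
With probability at least $1/2$, we have $n_1(z)\le\mu$ for all $z\in X$.
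\end{lemma}

\begin{proof}
Fix $z$. The variables $J_w(z)$ are independent and geometric. By~\eqref{eq:MN}, for words of level $k+1$ their success probability is
\[
p_k\ge\left(\frac{|B(z,A2^{k-3})|}{|B(z,A2^k)|}\right)^{64/A}.
\]
A sum of geometrically many independent geometric variables is geometric, and the success probabilities multiply. Hence $n_1(z)$ is geometric with success probability $\prod_{k=1}^{h-1}p_k$. The ball sizes cancel in this product, except for at most three in the denominator, so it is at least $m^{-192/A}\ge1/2$. Thus $P[n_1(z)>\mu]\le2^{-\mu}\le m^{-2}$, and a union bound finishes the proof.
\end{proof}

Fix an outcome as in Lemma~\ref{lem:copies}. One is found in expected time polynomial in $m$ and $h$: draw partitions only when needed, and restart whenever some $n_k(z)$ exceeds $\mu$.

We now define a tree $\T$. For a word $w$ of level $k$, divide the machines at which $w$ is active into classes. Two machines are in the same class if they share a part of $\mathcal P_{w'}$ for every nonempty prefix $w'$ of $w$, including $w$. A node $C$ of level $k$ is a word of level $k$ together with one of its classes, denoted $X_C$. The parent of a node with word $wj$ is the node with word $w$ whose class contains its class. Finally, a node $C$ of level $1$ has one leaf \textit{labelled} $z$ for each $z\in X_C$.

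We call $\T$ a \textit{hierarchy of $N$}. It has three properties.
\begin{enumerate}
\item[(T1)] If $C$ has level $k$, then $X_C$ has diameter at most $A2^k$ and contains the labels of all leaves below $C$.
\item[(T2)] Every machine $z$ labels $n_1(z)\in\{1,\dots,\mu\}$ leaves.
\item[(T3)] If $C$ has level $k+1\ge2$, then every nonempty $K\subseteq X_C$ of diameter at most $4\cdot2^k$ is contained in $X_{C'}$ for some child $C'$ of $C$.
\end{enumerate}
The first two are immediate. For (T3), let $w$ be the word of $C$ and let $j=j_w(K)$. Each $z\in K$ has $K\subseteq B(z,4\cdot2^k)$, so $j\le J_w(z)$. Thus $wj$ is active throughout $K$, and $K$ lies in one of its classes.

\subsection{Allocation of jobs and makespan bounds}

Let $U$ be the hierarchical network of $\T$, with metric $d_U$.

\begin{theorem}\label{thm:equiv}
For every network $N$ and every workflow $G$,
\[
\frac{\MK_N(G)}{192\,\ell}\le\MK_U(G)\le19\,\ell\,\MK_N(G).
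\]
\end{theorem}

\begin{proof}
By (T1) and (T2), sending each leaf to its label is an $A$-embedding of $U$ in $N$. Lemma~\ref{lem:static} gives the first inequality.

For the second, take a schedule on $N$ of makespan $T$. Write $u\prec v$ if $t_u<t_v$ and $d(x_u,x_v)\le t_v-t_u$. This is a strict partial order. It contains all arcs of $G$, and any two jobs on the same machine are comparable. We assign jobs to leaves so that \emph{every} chain of this order is short in $U$.

\medskip\noindent\textit{Allocation.}
Let $\bar T<2T$ be the least power of two that is at least $T$, and let $K^*$ be the set of machines used. All of them are within distance $T$ of the machine of the entry job, so $K^*$ has diameter at most $2T$. For $1\le k<h$ put
\[
K_k(u)=\begin{cases}B(x_u,\ t_u\bmod 2^k)&\text{if }2^k<\bar T,\\ K^*&\text{otherwise.}\end{cases}
\]
Let $w_h(u)$ be the empty word. Given $w=w_{k+1}(u)$, obtain $w_k(u)$ by appending the letter $j_w(K_k(u))$. Since $x_u\in K_k(u)\subseteq B(x_u,4\cdot2^k)$, these words are active at $x_u$. Assign $u$ to the leaf $\lambda(u)$ that has label $x_u$ and whose parent has word $w_1(u)$.

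Suppose that $\lambda(u)$ and $\lambda(v)$ have the same ancestor at level $k+1\ge2$, with word $w$. By the definition of $\T$:
\begin{quote}
$(*)$ If $u$ and $v$ append the same letter $j$, and $x_u,x_v$ share a part of $\mathcal P_{wj}$, then their ancestors at level $k$ also agree.
\end{quote}

\medskip\noindent\textit{Length of a chain.}
Fix a chain $u_1\prec u_2\prec\cdots$. A step $(u,v)$ between consecutive jobs has \textit{order} $k$ if $d_U(\lambda(u),\lambda(v))=2^{k+1}$. Call it \textit{long} if $t_v-t_u\ge2^k$, and \textit{short} otherwise. The long steps have total length at most $2T$ in $U$.

A short step has $k\ge1$. It also has $2^k<\bar T$, since otherwise $K_k(u)=K_k(v)=K^*$ and $(*)$ would apply.

For each integer $t\in[0,\bar T)$, let $z_t$ be the machine of a job of the chain whose start time is nearest to $t$. Fix $k$ with $1\le k<h$ and $2^k<\bar T$. Divide $[0,\bar T)$ into consecutive windows of $2^k$ integers, and fix a window $I$. Let $c_I$ count the short steps $(u,v)$ of order $k$ with $t_v\in I$. We claim that
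\begin{equation}
c_I\le2\big(n_k(z_t)-n_{k+1}(z_t)\big)\qquad\text{for every }t\in I. \label{eq:charge}
\end{equation}

Put $z=z_t$ and consider one of the counted steps. The jobs of the chain are pairwise comparable, so $d(z,x_v)\le2|t-t_v|\le2\cdot2^k$. As the step is short, $d(z,x_u)\le3\cdot2^k$. Therefore
\[
K_i(u)\cup K_i(v)\subseteq B(z,4\cdot2^i)\qquad\text{for }k\le i<h.
\]
(When these sets equal $K^*$, use $z\in K^*$.) It follows that the common word $w=w_{k+1}(u)=w_{k+1}(v)$ belongs to $\Omega_{k+1}(z)$, and that the letters appended to it by $u$ and $v$ are at most $J_w(z)$. Moreover $J_w(z)\ge2$, because $J_w(z)=1$ would make $(*)$ apply.

Now fix such a word $w$. Along the jobs of the chain that start in $I$, the balls $K_k(\cdot)$ are nested and increasing, by the triangle inequality. Among those jobs whose word of level $k+1$ is $w$, the appended letter is therefore nondecreasing. It increases strictly on each counted step with both ends in $I$. Indeed, $K_k(v)$ contains both $x_u$ and $x_v$, so equal letters would make $(*)$ apply.

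Hence at most $J_w(z)-1$ counted steps with word $w$ have both ends in $I$. At most one further step enters $I$ from an earlier window. The word $w$ thus accounts for at most $J_w(z)\le2(J_w(z)-1)$ steps. Summing over $w$ and using~\eqref{eq:branch} proves~\eqref{eq:charge}.

Since $|I|=2^k$, the counted steps have total length
\[
2^{k+1}c_I\le4\sum_{t\in I}\big(n_k(z_t)-n_{k+1}(z_t)\big).
\]
The machines $z_t$ do not depend on $k$. Summing over windows and orders, the right side telescopes to at most $4\mu\bar T\le8\mu T$. So every chain has length at most $(2+8\mu)T$ in $U$, and it has at most $T-1$ steps.

\medskip\noindent\textit{Start times.}
Give each step $(u,v)$ the weight $1+d_U(\lambda(u),\lambda(v))$. Start each job at the largest total weight of a chain ending in it. This satisfies~\eqref{eq:schedule} on $U$. Jobs on the same leaf come from the same machine of $N$, so they are comparable and receive different times. The makespan is at most $(3+8\mu)T\le19\ell T$.
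\end{proof}

The dependence on time is essential. Let $N$ be a ring with unit links. An $s$-embedding of $N$ in $U$ has an image of diameter at most $s$, because $d_U$ is an ultrametric. By (T1) and (T2) the image has $O(s\ell^2)$ leaves, so $e(N,U)=\Omega(\sqrt m/\log m)$. Yet $\sigma(N,U)=O(\log m)$.

\section{Main consequences for infrastructures and workflows}\label{sec:results}

\subsection{Effect of routing through brokers}

The copies in $U$ can be removed, which gives a hierarchical infrastructure on the original machines.

\begin{theorem}\label{thm:broker}
Every network $N$ has a broker tree such that, for all workflows $G$,
\[
\MK_N(G)\le\MK_{N^{\br}}(G)\le O(\log^2m)\,\MK_N(G).
\]
It can be found in expected polynomial time. Conversely, for infinitely many $m$ there is a network on which every broker tree has $\sigma(N,N^{\br})=\Omega(\log m)$.
\end{theorem}

\begin{proof}
The first inequality follows from $d^{\br}\ge d$. The converse statement is proved in Appendix~\ref{app:lower}. We construct the tree here.

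Let $\mu_0\le\mu$ be the largest number of leaves of $\T$ with the same label. List the leaves in depth-first order, and cut the list into blocks with sizes in $[\mu_0,2\mu_0)$. Any $i$ blocks carry at least $i$ different labels. By Hall's theorem we can mark one leaf in each block so that the marked leaves have distinct labels.

Keep the marked leaves, and one arbitrary leaf for each remaining label. Keep their ancestors $C$ as brokers, each hosted on a machine of $X_C$. By (T1), a hop between levels $i-1$ and $i$ costs at most $A2^i$. Hence $d^{\br}\le4A\,d_U$ on the kept leaves.

For any leaf $c$ of $\T$, consider the last marked leaf at or before $c$ and the first at or after $c$, when they exist. Let $F(c)$ be the nearer of these candidates in $d_U$, preferring the earlier in a tie. A marked leaf has preimages only in its own block and the two adjacent ones, so it has at most $6\mu$ of them.

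The map $F$ does not increase $d_U$. To see this, recall that the leaves below a node form an interval of the list. If the interval contains a marked leaf, $F$ maps it into itself. If not, all its leaves have the same candidates at the same distances, and so the same image.

Thus $F$ is a $4A$-embedding of $U$ in $N^{\br}$. Theorem~\ref{thm:equiv} and Lemma~\ref{lem:static} give $\sigma(N,N^{\br})\le19\ell\cdot4A=O(\log^2m)$.
\end{proof}

\subsection{Effect of the workflow structure: a universal benchmark}

The slowdown is a supremum over infinitely many workflows. We show that one of them suffices, up to polylogarithmic factors.

For a leaf $c$ of $\T$, let $W(c)$ be a single job. For an internal node $C$, let $W(C)$ consist of five stages in series:
\begin{enumerate}
\item a single job;
\item the workflows $W(C')$ for all children $C'$ of $C$, in parallel;
\item a single job;
\item a second copy of stage 2;
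\item a single job.
\end{enumerate}
The \textit{benchmark} $W$ is the workflow of the root. It is a nested fork-join graph with at most $3\cdot2^h|\T|$ jobs, built from $N$ alone. For a second network $N'$ put
\[
R=\frac{\MK_{N'}(W)}{\MK_N(W)},\qquad L=\lceil\log_2\max\{m,m',D,D'\}\rceil .
\]

\begin{theorem}\label{thm:compare}
For any two networks $N$ and $N'$,
\begin{equation}
R\ \le\ \sigma(N,N')\ \le\ 19\ell\;e(U,N')\ \le\ O(L^6)\,R. \label{eq:compare}
\end{equation}
An $s$-embedding of $U$ in $N'$ with $19\ell s\le O(L^6)R$ can be found in expected time polynomial in $m$, $m'$ and $L$. In particular, $\sigma(N,N')$ can be computed in this time within a factor $O(L^6)$.
\end{theorem}

The proof needs a concentration bound, derived in Appendix~\ref{app:load}. In a \textit{top-down allocation} the root of $\T$ has a fixed state. The children of each node draw their states independently, from laws that depend only on the child and on the state of its parent. The state of a leaf names a machine of $N'$.

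\begin{lemma}\label{lem:load}
Let $\beta\ge1$. Suppose that, given any attainable state of any internal node $C$, each machine receives in expectation at most $\beta$ of the leaves below $C$. Then with probability at least $1/2$ no machine receives more than $2(h+1)\beta\ln(4m')$ leaves in total.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
The first inequality in~\eqref{eq:compare} holds by definition. The second follows from Theorem~\ref{thm:equiv} and Lemma~\ref{lem:static}. For the third we turn a schedule of $W$ on $N'$ into a static embedding. Put $S=2^{-h}\MK_{N'}(W)$. As $W$ contains a chain of $2^h$ jobs, $1\le S\le3|\T|$.

\medskip\noindent\textit{Step 1: the benchmark is fast on $N$.}
On $U$, run each $W(C)$ on the leaves below $C$, with its three single jobs on any one of them. A node of level $k$ needs time at most $\Theta_k$, where $\Theta_0=1$ and $\Theta_k=2\Theta_{k-1}+4\cdot2^k+3$. Hence $\MK_U(W)\le(4h+4)2^h$. Theorem~\ref{thm:equiv} gives $\MK_N(W)=O(L^2)2^h$, and so
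\begin{equation}
S=O(L^2)\,R. \label{eq:SR}
\end{equation}

\medskip\noindent\textit{Step 2: a linear program and its rounding.}
Fix an integer $q\ge1$. Build a hierarchy $\T'$ of $N'$ of height $\max\{h+q,\lceil\log_2D'\rceil\}$, and choose a node $Y_0$ of level $h+q$. We form a tree of \textit{sites} with root $Y_0$. For $1\le k\le h$, the sites of rank $k$ are the nodes of level $k+q$ in the subtree of $Y_0$. A site $Y$ of rank $1$ has one child of rank $0$, labelled $z$, for each $z\in X'_Y$.

Take a variable $p(C,Y)\ge0$ whenever the level of $C\in\T$ equals the rank of the site $Y$. With $\beta=2h2^q$, impose
\begin{align}
p(\text{root},Y_0)&=1, \label{eq:lp1}\\
\sum_{Y'\text{ child of }Y}p(C',Y')&=p(C,Y)&&\text{for each child $C'$ of $C$}, \label{eq:lp2}\\
\sum_{c,Z}p(c,Z)&\le\beta\,p(C,Y)&&\text{for each }z\in X'. \label{eq:lp3}
\end{align}
The last two constraints apply to all pairs $(C,Y)$ of positive level. In~\eqref{eq:lp3}, $c$ ranges over the leaves below $C$, and $Z$ over the sites of rank $0$ below $Y$ with label $z$.

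Conditional load constraints of this kind were used by Bansal \textit{et al.}~\cite{Bansal} to map trees into networks, with a program exponential in the depth. Ours has polynomial size because a site determines all its ancestors.

Given a solution, we round it from the top, as in~\cite{GKR,Bansal}. If $C$ is at site $Y$, each child $C'$ independently moves to a child $Y'$ of $Y$ with probability $p(C',Y')/p(C,Y)$. Given that $C$ is at $Y$, a leaf $c$ below $C$ then reaches a site $Z$ below $Y$ with probability $p(c,Z)/p(C,Y)$. Thus~\eqref{eq:lp3} is the hypothesis of Lemma~\ref{lem:load}.

Send each leaf to the label of its site. With probability at least $1/2$, every machine receives $O(L^32^q)$ leaves, and we repeat until this happens. Two leaves at distance $2^k$ are sent into the class of one node of level $k+q$ of $\T'$. By (T1) their images are within distance $A'2^{k+q}$. A feasible program therefore yields an $O(L^32^q)$-embedding of $U$ in $N'$.

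\medskip\noindent\textit{Step 3: if $2^q\ge2S$, the program is feasible for some $Y_0$.}
Fix an optimal schedule of $W$ on $N'$. Let $\omega$ be a copy of $W(C)$ inside $W$, where $C$ has level $k$. Its \textit{span} is the time from the start of its first job to the end of its last. Put
\[
\gamma(\omega)=\frac{\operatorname{span}(\omega)}{2^{k+q}},\qquad
g(\omega)=\max\Big\{0,\ 1-\frac{k}{2h}-\gamma(\omega)\Big\}.
\]
Call $\omega$ \textit{fast} if $\gamma(\omega)\le1-k/(2h)$. The whole of $W$ is fast, since $\gamma(W)\le S/2^q\le1/2$.

We select at random one fast copy $\omega_C$ for every node $C$, starting with $W$ at the root. Suppose $\omega=\omega_C$ has been selected, and let $C'$ be a child of $C$. The two copies $\omega',\omega''$ of $W(C')$ in $\omega$ run one after the other, so $\gamma(\omega')+\gamma(\omega'')\le2\gamma(\omega)$. As $\omega$ is fast,
\begin{equation}
\frac{g(\omega')+g(\omega'')}{2}\ge g(\omega)+\frac1{2h}. \label{eq:weights}
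\end{equation}
Select one of the two with probability proportional to $g$, independently for different children. The selected copy has $g>0$, so it is fast.

This selection cannot favour any one job by much. Let $\omega_k\supset\omega_{k-1}\supset\dots\supset\omega_0$ be nested fast copies of levels $k,\dots,0$. By~\eqref{eq:weights}, the probability of selecting $\omega_0$, given that $\omega_k$ is selected, is at most
\[
\prod_{i=0}^{k-1}\frac{g(\omega_i)}{2\,\big(g(\omega_{i+1})+1/(2h)\big)}
\le 2^{-k}\frac{g(\omega_0)}{g(\omega_k)+1/(2h)}\le2h\,2^{-k}.
\]
A machine runs at most $\operatorname{span}(\omega_k)\le2^{k+q}$ jobs of $\omega_k$. Hence, for every internal node $C$ and every $z\in X'$,
\begin{equation}
E\big[\,\#\{\text{leaves $c$ below $C$ such that $\omega_c$ runs on $z$}\}\ \big|\ \omega_C\big]\le2h2^q=\beta. \label{eq:condload}
\end{equation}

Next we attach sites to the selected copies. By~\eqref{eq:schedule}, all jobs of a copy $\omega$ run within distance $\operatorname{span}(\omega)$ of the machine of its first job. A fast copy of level $k$ thus uses a set of machines of diameter at most $2\cdot2^{k+q}$.

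Repeated use of (T3) from the root of $\T'$ gives a node $Y_0$ of level $h+q$ whose class contains all machines used by $W$. Suppose that $C$ has a site whose class contains the machines of $\omega_C$. If a child $C'$ is internal, (T3) gives it a child site whose class contains the machines of $\omega_{C'}$. If $C'$ is a leaf, give it the child site labelled with the machine of $\omega_{C'}$. Break ties by a fixed rule, so that $\omega_C$ determines the site of $C$.

Let $p(C,Y)$ be the probability that $C$ receives the site $Y$. Then~\eqref{eq:lp1} holds, and~\eqref{eq:lp2} holds because each site has a single parent. The left side of~\eqref{eq:lp3} is the expectation of the count in~\eqref{eq:condload}, restricted to the event that $C$ receives $Y$. So~\eqref{eq:lp3} holds as well.

\medskip\noindent\textit{Step 4: the algorithm.}
Try $q=1,2,\dots$ and every $Y_0$, and round the first feasible program. This requires neither $W$ nor a schedule for it. By Step~3 the search stops with $2^q\le4S\le12|\T|$, so the expected time is polynomial. By Step~2 and~\eqref{eq:SR}, the result is an $s$-embedding with $s=O(L^3)S=O(L^5)R$.
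\end{proof}

\subsection{Effect of the distance distribution}

Let $f_d(r)$ be the probability that two independent, uniformly chosen machines are within distance $r$. Then $V(r)=mf_d(r)$ is the average size of a ball of radius $r$. Let $V_-(r)$ and $V_+(r)$ be the smallest and largest such sizes.

For a positive integer $\kappa$, call $N$ \textit{$\kappa$-homogeneous} if $V_+(r)\le\kappa V_-(\kappa r)$ for all $r\ge0$. Tori, hypercubes and all other vertex-transitive networks are $1$-homogeneous. For any two of these volume functions $V_1,V_2$, define
\[
s(V_1,V_2)=\min\{s\in\{1,2,\dots\}:\ V_1(r)\le s\,V_2(sr)\text{ for all integers }r\ge0\}.
\]

\begin{theorem}\label{thm:volume}
Let $N$ and $N'$ be $\kappa$-homogeneous, and put $s^*=s(mf_d,\,m'f_{d'})$. Then
\[
\frac{s^*}{6\kappa}\le\sigma(N,N')\le O(\kappa^2L^4)\,s^*.
\]
The lower bound already holds for workflows made of an entry job followed by independent jobs.
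\end{theorem}

\begin{proof}
Homogeneity and $V_-\le V\le V_+$ give
\[
V_+(r)\le\kappa V(\kappa r)\le\kappa s^*V'(\kappa s^*r)\le\kappa^2s^*V'_-(\kappa^2s^*r).
\]
Likewise, with $s_1=s(V_+,V'_+)$, we have $V(r)\le s_1V'_+(s_1r)\le\kappa s_1V'(\kappa s_1r)$. Hence
\begin{equation}
s(V_+,V'_-)\le\kappa^2s^*,\qquad s^*\le\kappa s_1. \label{eq:kappa}
\end{equation}

\medskip\noindent\textit{Lower bound.}
This is a ball-growth argument of the kind used in~\cite{Koch}. By~\eqref{eq:kappa} it suffices to obtain the ratio $s_1/6$, which is trivial if $s_1=1$. Otherwise put $s=s_1-1$, and choose $r\ge1$ with $V_+(r)>sV'_+(sr)$.

Take an entry job followed by $rV_+(r)$ independent jobs. A largest ball of radius $r$ in $N$ completes them by time $2r+1\le3r$. A schedule on $N'$ of makespan at most $sr$ stays within a ball of radius $sr$, so it runs at most $srV'_+(sr)<rV_+(r)$ jobs. The ratio of makespans therefore exceeds $s/3\ge s_1/6$.

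\medskip\noindent\textit{Upper bound.}
Put $s=s(V_+,V'_-)$ and $r_k=sA2^k$. Choose a maximal set of machines of $N'$ at mutual distances greater than $2r_k$, and assign every machine to a nearest one. This gives a partition $\mathcal Q_k$ of $X'$. Each part has diameter at most $4r_k$ and contains a ball of radius $r_k$.

Place the root of $\T$ on any machine of $N'$. If a node $C$ of level $k$ is on machine $y$, place its children independently and uniformly in the part of $\mathcal Q_k$ containing $y$. Every leaf below $C$ ends within distance $\sum_{i\le k}4r_i\le8r_k$ of $y$. So distances in $U$ are stretched by at most $16sA$.

Given the position of $C$, a child is on any particular machine with probability at most $1/V'_-(r_k)$. All later moves are doubly stochastic, so the same bound holds for each leaf below $C$. By (T1) and (T2) there are at most $\mu V_+(A2^k)\le\mu sV'_-(r_k)$ such leaves. Lemma~\ref{lem:load} applies with $\beta=\mu s$ and gives $e(U,N')=O(L^3)s$. Now use~\eqref{eq:compare} and~\eqref{eq:kappa}.
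\end{proof}

Three limit cases illustrate the theorem.
\begin{enumerate}
\item \textit{Equal distributions.} If two $\kappa$-homogeneous networks have the same size and distance distribution, their optimal makespans agree within $O(\kappa^2L^4)$ on every workflow.

\item \textit{Change of dimension.} Let $N$ and $N'$ be cubic tori with $m$ machines, unit links and fixed dimensions $a>b$. The constraint defining $s^*$ is strongest when $r$ is of order $m^{1/a}$. The slowdown is therefore $m^{(a-b)/(a(b+1))}$, up to a factor $O(\log^4m)$. For a square torus replaced by a ring this is $m^{1/4}$.

\item \textit{No homogeneity.} Take $m=a(a-1)$ machines with all distances $a^2$, except as follows. In $N$, some $a$ machines are at mutual distance $1$. In $N'$, the machines are matched into pairs at distance $1$. The two distance distributions are identical. An entry job followed by $a^2$ independent jobs takes time at most $a+2$ on $N$. On $N'$ it either stays on one pair or pays a delay $a^2$, so it takes at least $a^2/2$. Hence $\sigma(N,N')=\Omega(\sqrt m)$.
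\end{enumerate}

\section{Conclusion and final remarks}\label{sec:concl}

We have compared networks by their optimal makespans on all single-entry workflows of unit jobs, with latency as the only communication cost. The results are the following.
\begin{enumerate}
\item Every network has the computing power of a hierarchical one, within $O(\log m)$ in each direction. In particular, an $\alpha$-approximate scheduler for hierarchical networks gives an $O(\alpha\log^2m)$-approximate scheduler for all networks.
\item One fixed broker tree loses at most $O(\log^2m)$ against P2P on every workflow. The loss can be $\Omega(\log m)$ for every broker tree.
\item Up to a factor $O(L^6)$, the slowdown between two networks is attained by one nested fork-join benchmark, is given by a static embedding of the hierarchy, and is computable in randomised polynomial time.
\item For homogeneous networks the distance distribution determines performance on all workflows, up to polylogarithmic factors. Without homogeneity this can fail by a factor $\Omega(\sqrt m)$.
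\end{enumerate}

Some limitations should be kept in mind. The gap between $\log m$ and $\log^2m$ in Theorem~\ref{thm:broker} remains open, and the exponents in Theorems~\ref{thm:compare} and~\ref{thm:volume} are not claimed to be optimal. Theorem~\ref{thm:compare} estimates the worst case over workflows; it does not approximate the makespan of a given workflow.

Jobs may also be reassigned freely among identical machines, and neither links nor brokers become congested. The results therefore do not cover pinned jobs, unequal processing speeds or applications limited by bandwidth.

\appendix
\section{Load of a top-down allocation}\label{app:load}

We prove Lemma~\ref{lem:load} by an induction on exponential moments. Bounds of this type appear in~\cite{Bansal}.

Fix a machine $z$, and let $M_C$ count the leaves below $C$ that are sent to $z$. Put
\[
\theta_k=\frac1{(h+1-k)\beta},\qquad \eta=\ln(1+\theta_0)\ge\frac1{2(h+1)\beta}.
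\]
Write $E_C$ for expectation given the state of $C$. We claim that, for $C$ of level $k$,
\begin{equation}
E_C\big[\exp(\eta M_C)\big]\le1+\theta_k\,E_C[M_C]. \label{eq:mgf}
\end{equation}
For a leaf this is an equality, since $M_C\in\{0,1\}$.

For $k\ge1$, put $y=E_C[M_C]\le\beta$. Apply~\eqref{eq:mgf} to each child $C'$ and average over its state. The children are conditionally independent and $\theta_{k-1}\beta\le1/2$, so
\[
E_C\big[\exp(\eta M_C)\big]\le\prod_{C'}\big(1+\theta_{k-1}E_C[M_{C'}]\big)
\le\exp(\theta_{k-1}y)
\le1+\frac{\theta_{k-1}y}{1-\theta_{k-1}\beta}=1+\theta_ky .
\]
This proves the claim.

At the root the bound is at most $2$. By Markov's inequality, $z$ receives more than $2(h+1)\beta\ln(4m')$ leaves with probability at most $1/(2m')$. A union bound over $z$ proves the lemma. \qed

\section{Lower bound for broker trees}\label{app:lower}

There are constants $b\ge3$ and $\alpha>0$ with the following property~\cite{Hoory}. For infinitely many $m$ there is a connected $m$-vertex graph of maximum degree at most $b$, in which every set $Y$ with $|Y|\le m/2$ has a closed neighbourhood of size at least $(1+\alpha)|Y|$. Let $N$ be such an expander with unit links. For large $m$, choose an integer $r=\Theta(\log m)$ with $rb^{6r+1}\le m/2$.

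The workflow has jobs $(x,i)$ for $x\in X$ and $1\le i\le H$. There is an arc $(x,i)\to(y,i+1)$ whenever $d(x,y)\le1$, and an entry job precedes all jobs $(x,1)$. Running the \textit{column} $\{(x,i)\}_i$ on machine $x$ gives makespan at most $1+D+2H$ on $N$.

Take any broker tree, and a schedule on $N^{\br}$ of makespan $T'$. View the broker tree as a metric tree, rooted at the leaf of the machine that runs the entry job. Let $\phi_u$ be the depth of $x_u$, so that $\phi_u\le t_u$. Define the \textit{phase}
\[
\psi(u)=\lfloor t_u/r\rfloor+\lfloor(t_u+\phi_u)/r\rfloor .
\]
Both terms are nondecreasing along arcs, and there are at most $3T'/r+1$ phases.

\medskip\noindent\textit{Each phase splits into small components.}
Consider a set of jobs of one phase that is connected by arcs, ignoring their directions. Both terms of $\psi$ are constant on it, say $i$ and $i'$. All its depths lie strictly between $(i'-i-1)r$ and $(i'-i+1)r$, and each of its arcs spans a tree distance less than $r$.

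Its machines therefore have a common ancestor point at depth $\max\{0,(i'-i-2)r\}$, and they lie within distance $3r$ of that point. Since $d\le d^{\br}$, there are at most $b^{6r+1}$ such machines. Each runs at most $r$ of the jobs, so the set has at most $m/2$ jobs.

\medskip\noindent\textit{Each phase has $O(m)$ jobs.}
Fix a phase $q$, and let $\nu(x)$ count the jobs of column $x$ in that phase. These jobs are consecutive. For adjacent $x$ and $y$, the numbers of jobs of phase at most $q$ in the two columns differ by at most $1$. The same holds for $q-1$, so $|\nu(x)-\nu(y)|\le2$.

If $(x,i)$, $(x,i+1)$ and $(x,i+2)$ have phase $q$, then so does $(y,i+1)$ for every neighbour $y$, and it is joined to them by arcs. Let $Y$ be a connected component of the subgraph induced by $\{x:\nu(x)\ge3\}$. The jobs of phase $q$ in its columns form a connected set, so $|Y|\le m/2$.

Put $Y_a=\{x\in Y:\nu(x)\ge a\}$. For $a\ge5$ the closed neighbourhood of $Y_a$ lies in $Y_{a-2}$, whence $|Y_a|\le|Y_{a-2}|/(1+\alpha)$. Summing over $a$ and over the components gives $\sum_x\nu(x)\le c_\alpha m$, with $c_\alpha$ depending only on $\alpha$.

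Counting all jobs, $mH\le c_\alpha m\,(3T'/r+1)$. Letting $H\to\infty$ yields $\sigma(N,N^{\br})\ge r/(6c_\alpha)=\Omega(\log m)$. \qed

\end{document}
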